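# STOCHASTIC PROGRAMMING WITH INDIVISIBLE UNITS: THE DUALITY GAP AND THE NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

Duality with summable multipliers is studied for $T$-stage stochastic programs made up of $N$ nonconvex units. Each unit has a nonrandom compact set of plans and adds a vector of length at most one, determined continuously by its plan, to a total in $R^d$, $d\ge2$. The random cost and the almost sure constraints are convex and 1-Lipschitz in this total. For $T\ge4$, under strict feasibility with margin $N/8$, the largest duality gap over all probability spaces is shown to be of order $N/(\log^{(T-3)}N)^{2/(d-1)}$. Here the logarithm is iterated $T-3$ times, and the constants depend on $d$ alone. Thus the gap per unit vanishes uniformly exactly when $\log^*N-T\to\infty$. The order is also found for $T=3$, within a logarithm if $d=5$. An example shows that with about $\log N$ stages, units having only $O(\log^4N)$ states can leave a gap proportional to $N$.

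**1. Introduction.** The subject of this paper is a stochastic program of the following kind. There are $N$ units (generating plants, say), which act in $T$ stages. Unit $i$ takes one decision at each stage, and these must make up one of its admissible *plans*:

$$(1.1)\qquad x^i=(x^i_1,\dots,x^i_T)\in C^i .$$

The plan yields an output $a^i(x^i)\in R^d$. Between stages something is learned about an element $s$ of a probability space $(S,\Sigma,\sigma)$, and each decision may use what is known at the time. The total output

$$(1.2)\qquad z_x(s)=\sum_{i=1}^N a^i(x^i(s))$$

has to satisfy, almost surely,

$$(1.3)\qquad f_j(s,z_x(s))\le0,\qquad j=1,\dots,m .$$

Problem **P** is to minimize the expected cost $E f_0(s,z_x(s))$.

For two-stage convex programs with bounded decisions, Rockafellar and Wets [17] proved that pricing the constraints by summable multipliers leaves no duality gap, whatever the probability space. Here the sets $C^i$ need not be convex. The usual reason for relying on prices all the same is that a sum of many small sets is nearly convex. We determine how much of the duality theorem this reason saves when, as in [17], the probability space is arbitrary.

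The standing assumptions are these. We have $T\ge3$ and $d\ge2$. Information is given by $\sigma$-fields $\{\emptyset,S\}=\Sigma_1\subset\dots\subset\Sigma_T=\Sigma$. Each $C^i$ is a nonempty compact subset of a product of $T$ Euclidean spaces, and $a^i$ maps it continuously into the Euclidean unit ball $B$ of $R^d$. A *policy* $x$ consists of $\Sigma_t$-measurable decisions $x^i_t$ satisfying (1.1) almost surely. The functions $f_j(s,\cdot)$ are convex and 1-Lipschitz. The functions $f_j(\cdot,z)$ are measurable, with $f_0(\cdot,0)$ summable and the other $f_j(\cdot,0)$ bounded. Constraints belonging to different periods can be accommodated by giving each period its own coordinates in $R^d$.

Let $\varphi(r)$ be the infimum in **P** when the right sides of (1.3) are raised to $r$. Following [17], we form the Lagrangian

$$(1.4)\qquad L(x,y)=E\Big[f_0(s,z_x(s))+\sum_{j=1}^m y_j(s)f_j(s,z_x(s))\Big],\qquad 0\le y\in\mathscr L^1_m .$$

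The dual problem **D** is to maximize $g(y)=\inf_xL(x,y)$. When the $f_j$ are affine in $z$, this infimum splits into $N$ separate problems, one for each unit. We call **P** *strictly feasible with margin* $\kappa N$ if some policy satisfies (1.3) with $-\kappa N<0$ on the right.

The probability space, the $\sigma$-fields and the units together will be called a *system*. Let $Z\subset\mathscr L^\infty_d$ be its set of attainable totals $z_x$, and let $\bar Z$ be the closed convex hull of $Z$ in the weak topology induced by $\mathscr L^1_d$. With distances measured in $\mathscr L^\infty_d$, put

$$(1.5)\qquad \Gamma(N,T)=\sup_{\text{systems}}\ \sup_{z\in\bar Z}\ \operatorname{dist}(z,Z)\le 2N .$$

It is shown in §6 that $\Gamma$ is exactly the threshold for the tolerance $r$ beyond which $\varphi(r)-r\le\sup\mathbf D\le\varphi(0)$ holds in every problem.

Throughout, $\log x$ means $\max\{1,\log_2x\}$, its $j$-fold iterate is $\log^{(j)}x$, and $\log^*x$ is the least $j$ with $\log^{(j)}x=1$. We write $k=d-1$. Unless otherwise stated, $c$ and $K$ are positive constants depending only on $d$, which may change from line to line. The main result is

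$$(1.6)\qquad \frac{cN}{(\log^{(T-3)}N)^{2/k}}\le\Gamma(N,T)\le\frac{KN}{(\log^{(T-3)}N)^{2/k}}\qquad(T\ge4).$$

For $N\ge2$ the same estimates hold for the largest value of $\inf\mathbf P-\sup\mathbf D$ among problems with margin $N/8$. Large numbers therefore do convexify, uniformly in the probability space, but each further stage costs a logarithm. After about $\log^*N$ stages no uniform effect remains.

For $T=3$ we find the order of $\Gamma$, except for a factor $\log N$ when $d=5$. For fixed $T\ge4$, $d\le5$, and units with at most $2^b$ plans, where $b$ exceeds a suitable multiple of $\log N$, the order is $\min\{N,(Nb^{T-3})^{1/2}\}$ up to powers of $\log N$. All of these are worst-case statements, and the lower bound in (1.6) uses exponentially many scenarios.

Some restriction on the way chance affects the units is unavoidable. If $a^i$ could depend freely on $s$, one could take $S=\{-1,1\}^N$ and scalar outputs $s_ix^i_1$ with $x_1^i=\pm1$. Then $0\in\bar Z$ would be at distance $N$ from $Z$.

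The deterministic theory goes back to Starr [20] and to Aubin and Ekeland [1]; see [7], [11] for recent refinements. Those estimates grow with the number of scalar constraints. A scenario tree has constraints at every leaf, so they give no bound uniform in the tree. Duality gaps of stochastic programs are discussed in [2], [6]. The closest dimension-free result is that of Bonnans, Liu, Oudjane, Pfeiffer and Wan [3], who treat a smooth convex cost on a Hilbert space by letting the units randomize independently. That device places $\bar Z$ within $\sqrt N$ of $Z$ in $\mathscr L^2$, but it does not control almost sure constraints. We know of no earlier proof even that $\Gamma(N,T)=o(N)$.

Several devices are borrowed. The lower bounds use equality testing by codes [12] and, in §§5 and 7, the variable-by-variable test of polynomials from [15]. The recursive classification of nodes in §4 resembles that in Ehrenfeucht's games [9]. Partial coloring has been applied to support functions in the approximation of zonoids [16], [18].

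**2. Representation of the problem on a finite tree.** A system is *finite* if $S$ and all the $C^i$ are finite and every point of $S$ has positive probability. The atoms of $\Sigma_t$ are then the nodes of level $t$ of a tree, and a policy assigns decisions to nodes. The first proposition shows that finite systems suffice in (1.5).

PROPOSITION 1. *Let $z\in\bar Z$ and $\varepsilon>0$. There is a finite system, whose units are the given ones restricted to subsets of the $C^i$, and whose attainable set $Z'$ satisfies*

$$\operatorname{dist}(z,Z)\le\operatorname{dist}(z',Z')+2\varepsilon\quad\text{for some }z'\in\operatorname{conv}Z'.$$

*Proof.* Take a simple function $\tau_T$ with $\|\tau_T-z\|_\infty\le\varepsilon$. Given $\tau_{t+1}$, let $p_t(v,s)$ be the conditional probability of $\tau_{t+1}=v$ given $\Sigma_t$, chosen to be a probability vector for every $s$. Set

$$\tau_t(s)=\{v\mid p_t(v,s)>0\}.$$

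Then $\tau_t$ is $\Sigma_t$-measurable with finitely many values, $\tau_{t+1}\in\tau_t$ almost surely, and $\tau_1$ is constant.

Form the tree whose nodes of level $t$ are the chains $\tau_1=v_1\ni v_2\ni\dots\ni v_t$. Let $Z''$ be its attainable set when the full sets $C^i$ are used, and put $w(\lambda)=v_T$ at the leaf $\lambda=(v_1,\dots,v_T)$. Composing a policy on the tree with $(\tau_1,\dots,\tau_T)$ gives a policy on $S$. Hence $\operatorname{dist}(z,Z)\le\varepsilon+\operatorname{dist}(w,Z'')$.

We show that $w$ is within $\varepsilon$ of the compact set $\operatorname{conv}Z''$. Put $R_\nu=1$ at the root. For a child $\nu'=(\nu,v)$ of a node $\nu$ of level $t$, put

$$R_{\nu'}=R_\nu\,1_{\{\tau_{t+1}=v\}}/p_t(v,\cdot),$$

with value zero where $R_\nu=0$. The denominator is positive wherever $R_\nu\ne0$. Thus $E[R_{\nu'}\mid\Sigma_t]=R_\nu$, and $ER_\nu=1$ for all $\nu$.

Let vectors $y_\lambda$ be attached to the leaves, with $\sum|y_\lambda|\le1$. Then $y=\sum R_\lambda y_\lambda$ has norm at most one in $\mathscr L^1_d$. Writing $x_t$ for the joint decision of all units, define

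$$F_\lambda(x)=y_\lambda\cdot\sum_i a^i(x^i),\qquad F_\nu(x_1,\dots,x_t)=\sum_{\nu'}\max_{x_{t+1}}F_{\nu'}(x_1,\dots,x_{t+1}),$$

where $\nu'$ runs over the children of $\nu$ and $x_{t+1}$ over the admissible extensions. By compactness these functions are bounded and upper semicontinuous. For any policy on $S$, conditioning on $\Sigma_t$ gives $\sum_{\nu'}E[R_{\nu'}F_{\nu'}]\le E[R_\nu F_\nu]$. Therefore

$$E[y\cdot z_x]\le\max F_{\rm root}=\max_{z''\in Z''}\sum_\lambda y_\lambda\cdot z''(\lambda).$$

This bound passes from $z_x$ to $z\in\bar Z$. Also $\sum y_\lambda\cdot w(\lambda)=E[y\cdot\tau_T]\le E[y\cdot z]+\varepsilon$. By separation, some $z'\in\operatorname{conv}Z''$ is within $\varepsilon$ of $w$. A representation of $z'$ involves finitely many plans. Discarding the others can only increase the distance from $z'$ to the attainable set, and the proof is complete.

Besides the elementary binomial and Hoeffding estimates, four known facts will be needed. By the *entropy at scale* $\gamma$ of a pseudometric space we mean the natural logarithm of the least number of sets of diameter at most $\gamma$ that partition it.

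(A) (Shapley–Folkman [20].) If $W_1,\dots,W_N\subset B$, every point of $\operatorname{conv}\sum W_i$ is within $2d$ of $\sum W_i$.

(B) (Bronshtein [4].) Let $H$ be the convex set of support functions, restricted to $B$, of the nonempty compact convex subsets of $B$. Give it the uniform norm, which corresponds to the Hausdorff distance. There is $A=A(d)\ge2$ such that, for $0<\gamma\le2$, $H$ can be partitioned into at most $2^{A\gamma^{-k/2}}$ classes of diameter at most $\gamma$.

(C) (Symmetrization and Dudley's inequality [8].) Let $\phi_1,\dots,\phi_n$ be independent random functions, each with finitely many realizations, on a pseudometric space of entropy $\mathcal E(\gamma)$. If they are 1-Lipschitz with values in $[-1,1]$, then for $0<\varepsilon\le\frac12$

$$E\sup\Big|\sum_l(\phi_l-E\phi_l)\Big|\le K\Big(n\varepsilon+\sqrt n\int_\varepsilon^1\sqrt{1+\mathcal E(\gamma)}\,d\gamma\Big).$$

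(D) (Lovett–Meka [14, Theorem 4], with the tolerance sent to zero.) Let finitely many $v_l\in R^n$ and $c_l\ge0$ satisfy $\sum\exp(-c_l^2/16)\le n/16$, and let $\chi_0\in[-1,1]^n$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|(\chi-\chi_0)\cdot v_l|\le c_l|v_l|$ for all $l$.

**3. Systems which are far from convex.** All our lower bounds come from one construction. Fix a unit vector $e$. Any set $\Pi$ of $q$ "messages" can be identified with a set of unit vectors such that

$$(3.1)\qquad e\cdot p\ge\tfrac34,\qquad p\cdot p'\le1-\gamma\quad(p\ne p'),\qquad\text{where }\gamma=cq^{-2/k}\le1 .$$

Indeed, the spherical cap contains $q$ points at mutual distances of order at least $q^{-1/k}$. The first condition implies $p\cdot p'\ge0$.

Consider a finite tree in which each leaf $s$ carries a message $p(s)\in\Pi$, and each node $\omega$ of level 2 carries signs $\beta_1(\omega),\dots,\beta_N(\omega)$. The first decision of each unit is a sign $x_1$, which does not restrict its later decisions. Its second decision determines a *declared sign* $\delta$, and its decisions $x_2,\dots,x_T$ determine a message $p'\in\Pi$.

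PROPOSITION 2. *Suppose that for some $0<\alpha\le1$ and $D>0$ the following hold.*

(i) *From any $\omega$, unit $i$ can act so that $\delta=\beta_i(\omega)$ and $p'=p(s)$ at every leaf below $\omega$.*

(ii) *If unit $i$ declares $\delta\neq\beta_i(\omega)$, then however it continues, $p'\ne p(s)$ with probability at least $\alpha$ given $\omega$.*

(iii) *For every $\chi\in\{-1,1\}^N$ there is $\omega$ with $\sum\chi_i\beta_i(\omega)\le-D$.*

*Let the outputs be $\frac12(1+\eta x_1\delta)p'$, where $\eta=\alpha\gamma/2$. Then $\frac N2p(\cdot)\in\operatorname{conv}Z$, while for every $z\in Z$ there is a leaf with*

$$(3.2)\qquad p(s)\cdot z(s)\le N/2-r,\qquad r=\alpha\gamma D/4 .$$

*In particular $\Gamma(N,T)\ge r$.*

We call $r$ the *shortfall* of the system.

*Proof.* Let all units act as in (i), once with every $x^i_1=1$ and once with every $x^i_1=-1$. The average of the two totals is $\frac N2p(\cdot)$.

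Now take any policy, with first decisions $\chi_i$, and choose $\omega$ by (iii). If unit $i$ declares $\beta_i(\omega)$, the conditional mean of $p(s)\cdot a^i$ given $\omega$ is at most $\frac12(1+\eta\chi_i\beta_i(\omega))$. Otherwise it is at most $\frac12(1+\eta)(1-2\eta)\le\frac12(1-\eta)$, so the same bound holds. The conditional mean of $p(s)\cdot z(s)$ is thus at most $N/2-\eta D/2$, which gives (3.2).

The shortfall is large when there are few messages. Additional stages allow their number to be reduced.

PROPOSITION 3. *Suppose that at some stage each node carries a message in a finite set $\Omega$, and that the past decisions of each unit determine a message of its own in $\Omega$. For any $j\ge1$, one can append $j$ stages, in each of which all messages are replaced by new ones, with these properties.*

*The decisions of a unit are its successive messages, each restricted only by the preceding one. When $l$ stages remain, there are at most $2^{14}8^l\log^{(j-l)}|\Omega|$ possible messages. A unit that agrees with the node initially can continue to agree. A unit that disagrees initially still disagrees at the end with conditional probability at least $\frac12$, whatever it does.*

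*Proof.* Consider one stage, with current message set $\Omega'$. Let $Q\ge2$ be an integer and $M=\lfloor5Q\log|\Omega'|\rfloor\ge6Q\ln|\Omega'|$. Two random words of length $M$ on $Q$ letters agree in more than $2M/Q$ positions with probability at most $\exp(-M/3Q)\le|\Omega'|^{-2}$. Hence the messages can be encoded by words of which no two agree in more than the fraction $2/Q$ of the positions.

Let chance select a position uniformly. The new message of the node is this position together with the letter there of its old word. A unit selects any position it likes, and its new message is that position together with the letter there of its own old word. Agreement can be maintained by copying the position. Disagreement turns into agreement with probability at most $2/Q$. There are at most $5Q^2\log|\Omega'|$ new messages.

When $l$ stages remain, use $Q=2^{l+2}$. The probabilities $2/Q$ add up to at most $\frac12$. With $t_l=\log^{(j-l)}|\Omega|$, the bound on the number of messages is preserved because

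$$5Q^2\log(2^{14}8^lt_l)\le80\cdot4^l(15+3l)\,t_{l-1}\le2^{14}8^{l-1}t_{l-1}.$$

**4. Four or more stages.** The preceding construction turns out to be the worst possible, up to a factor independent of both $N$ and $T$.

THEOREM 1. *For all $N\ge1$ and $T\ge4$,*

$$cN(\log^{(T-3)}N)^{-2/k}\le\Gamma(N,T)\le KN(\log^{(T-3)}N)^{-2/k},$$

*where $c$ and $K$ depend only on $d=k+1$. The lower bound also holds for $T=3$.*

*Proof.* Write $\ell=\log^{(T-3)}N$. For the lower bound, let the nodes of level 2 be the vectors $\omega\in\Omega=\{-1,1\}^N$, each serving as its own message, with $\beta_i(\omega)=\omega_i$. At stage 2, unit $i$ chooses any message in $\Omega$, and the $i$th coordinate of that message is its declared sign. Append $T-2$ stages by Proposition 3. Proposition 2 then applies with $q\le2^{14}\ell$, $\alpha=\frac12$ and $D=N$.

For the upper bound we may assume $\ell>2A$, since $\Gamma\le2N$. By Proposition 1, we may take a finite system and $z\in\operatorname{conv}Z$. Let $\gamma=(2A/\ell)^{2/k}$, and put $t_0=\ell/2$, $t_j=2^{t_{j-1}}$.

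We first extract a small subtree. The *type* of a node $\nu$ of level $T-1$ is the class, in the partition (B), of the convex set

$$\operatorname{conv}\{z(s)/N\mid s\text{ a child of }\nu\}.$$

The type of an earlier node is the set of types of its children. There are at most $t_j$ types at level $T-j$. Mark the root and, down to level $T-1$, mark one child of each occurring type under every marked node. Under a marked node of level $T-1$, mark at most $(3/\gamma)^d$ leaves whose values $z(s)$ form a $\gamma N$-net for the values at all its children. Since $t_j\ge2t_{j-1}$, the number $M$ of marked leaves satisfies

$$\log M\le t_0+\dots+t_{T-3}+d\log(3/\gamma)\le2t_{T-3}+d\log(3/\gamma).$$

Let $u_0=\ell$ and $u_j=2^{u_{j-1}}$, so that $u_{T-3}=N$. If $t_{j-1}\le u_{j-1}/2$, then $t_j\le\sqrt{u_j}\le u_j/2$. As $T\ge4$, it follows that $t_{T-3}\le\sqrt N$. Also $\gamma\ge(\log N)^{-2}$. Thus $\log M\le K\sqrt N$.

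Since $z\in\operatorname{conv}Z$, the units can draw policies independently so that the mean total is $z$. By Hoeffding's inequality, some outcome $x$ satisfies

$$(4.1)\qquad |z_x(s)-z(s)|\le K\sqrt{N\log M}\le KN^{3/4}\quad\text{at every marked leaf.}$$

It remains to pass to the whole tree. Map the root to itself. If $\nu$ has been mapped to a marked node $\nu^*$ of the same type, map each child of $\nu$ to the marked child of $\nu^*$ having its type. Continue down to level $T-1$. At each node $\nu$ of these levels, take the decisions that $x$ takes at $\nu^*$. This is admissible, because the map sends paths to paths.

Let $\nu$ have level $T-1$, and let $W$ be the set of totals still attainable from it. Then $W$ is a sum of $N$ subsets of $B$, and it contains $z_x(s')$ for every child $s'$ of $\nu^*$. If $s$ is a child of $\nu$, then $z(s)$ is within $2\gamma N$ of the convex hull of the values of $z$ at the marked children of $\nu^*$. By (4.1) and (A),

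$$\operatorname{dist}(z(s),W)\le2\gamma N+KN^{3/4}+2d\le K\gamma N .$$

Choosing the last decisions accordingly proves the theorem.

**5. The problem seen through prices.** With three stages, or with units of limited size, better estimates come from rounding one stage at a time. The rounding must preserve what the units could earn under every future course of prices.

Consider a finite system. Let $Y_0=B$, and let $Y_j$ be the convex set of finitely supported probability measures on $Y_{j-1}$. A *history* $\xi$ of a unit is an initial segment of one of its plans. For histories of length $t$, define $V_\xi$ on $Y_{T-t}$ and $\pi_\xi$ on $Y_{T-t-1}$ by

$$(5.1)\qquad V_\xi(y)=y\cdot a^i(\xi)\quad(t=T),\qquad \pi_\xi=\max_{\xi'}V_{\xi'},\quad V_\xi(y)=\int\pi_\xi\,dy\quad(t<T).$$

Here $\xi'$ runs over the one-step extensions of $\xi$. Each $V_\xi$ is affine, and all these functions have values in $[-1,1]$.

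Call $\rho\ge2d$ a *rounding bound* if the following is true for $1\le t<T$. Whenever each unit $i$ is given a probability distribution $\lambda^i$ on its histories of length $t$, there are histories $\xi^i$ in the supports with

$$(5.2)\qquad \Big|\sum_i\pi_{\xi^i}-\sum_i\sum_\xi\lambda^i_\xi\pi_\xi\Big|\le\rho\quad\text{on }Y_{T-t-1}.$$

Integration gives the same statement for the functions $V_\xi$. By (A), the latter statement holds for $t=T$ as well.

PROPOSITION 4. *If $\rho$ is a rounding bound, then $\operatorname{dist}(z,Z)\le T\rho$ for every $z\in\operatorname{conv}Z$.*

*Proof.* Put $U_s(y)=y\cdot z(s)$ at the leaves and $U_\nu(y)=\int\max_{\nu'}U_{\nu'}\,dy$ at the other nodes, where $\nu'$ runs over the children. We construct a policy such that, on arrival at a node $\nu$ of level $t$, the histories $\xi^i$ of length $t-1$ satisfy

$$(5.3)\qquad U_\nu\le\sum_i\pi_{\xi^i}+(t-1)\rho\quad\text{on }Y_{T-t}.$$

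If $z$ is the total of a policy, backward induction bounds each $U_\nu$ by the sum of the functions $V_\xi$ for the histories of that policy at $\nu$. This gives (5.3) at the root. The left side is convex in $z$, so (5.3) holds at the root for all $z\in\operatorname{conv}Z$.

Suppose (5.3) holds at $\nu$. Its right side is a maximum of finitely many affine functions, one for each joint decision. By the minimax theorem, some convex combination of them already dominates the affine function $U_\nu$. Rounding the marginals of this combination gives extensions $\zeta^i$ of the $\xi^i$ with

$$U_\nu\le\sum_iV_{\zeta^i}+t\rho .$$

If $t<T$, evaluation at point masses gives (5.3) for every child. If $t=T$, the inequality says that the total output is within $T\rho$ of $z(\nu)$.

For $T=3$ the functions to be rounded are maxima of integrals of support functions. We need to transfer the estimate (B) to them without losing a logarithm. Write $\langle h,\mu\rangle=\int h\,d\mu$, and give $R^n$ the norm $\|w\|=|w|/\sqrt n$.

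PROPOSITION 5. *Let each of $\pi_1,\dots,\pi_n$ be a maximum of finitely many functions $\langle h,\cdot\rangle$ with $h\in H$. For $0<\gamma\le1$, the set $\{(\pi_l(\mu))_l\mid\mu\in Y_1\}$ has entropy at most $K\gamma^{-k/2}$ at scale $\gamma$.*

*Proof.* The set $G=H-H+[-2,2]$ is convex and symmetric, and by (B) its entropy is at most $K\gamma^{-k/2}$. Suppose that on some subset of $Y_1$ we have $w_l(\mu)=\langle g_l(\mu),\mu\rangle$ with $g_l(\mu)\in G$, and that for all $\mu,\mu'$ in the subset

$$(5.4)\qquad \frac1n\sum_l|w_l(\mu)|\le\gamma,\qquad w_l(\mu)\langle g_l(\mu),\mu'\rangle\le w_l(\mu)w_l(\mu').$$

Then $W(\mu)=\frac1n\sum w_l(\mu)g_l(\mu)$ lies in $\gamma G$, and

$$\|w(\mu)-w(\mu')\|^2\le\langle W(\mu)-W(\mu'),\mu-\mu'\rangle\le2\|W(\mu)-W(\mu')\|_\infty .$$

Partitioning $G$ at scale $\gamma/8$ therefore splits the subset into at most $\exp(K\gamma^{-k/2})$ parts, on each of which $w$ has diameter at most $\gamma/2$. This is valid for $0<\gamma\le2$.

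Take first a linear map $\Lambda=(\langle h_l,\cdot\rangle)_l$ with $h_l\in H$. On a set containing $\mu_0$ where $\Lambda$ has diameter at most $\gamma$, (5.4) holds for $w=\Lambda-\Lambda(\mu_0)$. Start from diameter 2 and halve repeatedly. Summing a geometric series proves the proposition for $\Lambda$. (This case is an instance of the duality of entropy in Hilbert space [21].)

In general, let $h_l(\mu)$ attain the maximum in $\pi_l(\mu)$. Partition $Y_1$ according to the class of $\frac1n\sum h_l(\mu)\in H$ at scale $\gamma$. In a given part fix $\mu_0$, and put

$$\Lambda_l=\langle h_l(\mu_0),\cdot\rangle,\qquad w=\pi-\Lambda,\qquad g_l(\mu)=h_l(\mu)-h_l(\mu_0).$$

The $w_l$ are nonnegative with average at most $\gamma$, and $\langle g_l(\mu),\mu'\rangle\le w_l(\mu')$. Hence (5.4) holds. Refining until both $w$ and $\Lambda$ have diameter at most $\gamma/2$ gives the result.

THEOREM 2. *Let*

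$$\psi(N)=\begin{cases}N^{1/2}(\log N)^{1/2-2/k}&\text{if }d=2,3,4,\\ N^{1/2}\log N&\text{if }d=5,\\ N^{1-2/k}&\text{if }d\ge6.\end{cases}$$

*Then $\Gamma(N,3)\le K\psi(N)$. Conversely, $\Gamma(N,3)\ge c\psi(N)$ if $d\ne5$, and $\Gamma(N,3)\ge cN^{1/2}$ if $d=5$.*

*Proof.* For $d\ge6$ the lower bound is in Theorem 1. For $d\le5$, recall that a sum of $N$ random signs is at most $-c\sqrt{N\log N}$ with probability at least $1/(4N)$. Since $2^N(1-1/(4N))^{4N^2}<1$, some set $\Omega$ of at most $4N^2$ sign vectors satisfies (iii) of Proposition 2 with $D=c\sqrt{N\log N}$. Use this $\Omega$ in the construction of Theorem 1. Then $q\le K\log N$, and the shortfall is as asserted.

For the upper bound, we claim that for any $n$ pairs $\pi_l,\pi'_l$ of functions as in Proposition 5 there are signs with

$$(5.5)\qquad \Big|\sum_l\chi_l(\pi_l-\pi'_l)\Big|\le K\psi(n)\quad\text{on }Y_1.$$

Let $J$ be least with $2^{Jk/2}\ge n$. Choose representatives in the partitions at scales $2^{-j}$, and take successive differences. Each vector $(\pi_l(\mu)-\pi_l'(\mu))_l$ is thereby written as $\Delta_0+\dots+\Delta_J$ plus a remainder of norm at most $2^{-J}$. Here $\|\Delta_j\|\le3\cdot2^{-j}$, and $\Delta_j$ has at most $\exp\mathcal E_j$ possible values, where $\mathcal E_j=K2^{jk/2}$.

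In (D), give these values the threshold zero if $\mathcal E_j\le\frac12\ln n$, and $\sqrt{32\mathcal E_j}$ otherwise. The sum in its hypothesis is at most $(J+1)\sqrt n$, which is below $n/16$ for large $n$. From any starting point we can thus fix half the signs while changing the sum in (5.5) by at most

$$K\sqrt n\sum_{j\le J,\ \mathcal E_j>\frac12\ln n}2^{j(k/4-1)}+2n2^{-J}\le K\psi(n).$$

Start from zero, repeat on the unfixed coordinates, and round the last boundedly many arbitrarily. Since $\psi(n')\le K(n'/n)^{1/4}\psi(n)$ for $n'\le n$, this proves (5.5).

To deduce (5.2) we use the halving argument of [13]. At a cost of at most 1, assume that all weights $\lambda_\xi^i$ are multiples of $2^{-j}$ for some $j\ge1$. Within each unit, pair off the histories whose weights are odd multiples. There are at most $2^{j-1}N$ pairs. Transfer weight $2^{-j}$ within each pair, in the direction given by (5.5). The weights become multiples of $2^{-j+1}$, and the error is at most $K2^{-j}\psi(2^jN)$. Continue until the weights are integers. The errors sum to at most $K\psi(N)$.

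This proves (5.2) for $t=1$. For $t=2$ the functions $\pi_\xi$ belong to $H$, and the same argument applies to $\langle\pi_\xi,\cdot\rangle$. Propositions 1 and 4 finish the proof.

The units in the lower bound of Theorem 1 have exponentially many plans. To measure the effect of size, let $\Gamma_b(N,T)$ be the supremum (1.5) over systems in which each unit has at most $2^b$ plans.

THEOREM 3. *Fix $T\ge4$, and allow the constants to depend on $d$ and $T$. For $b\ge1$,*

$$\Gamma_b(N,T)\le K(\log N)^K(Nb^{T-2})^{1/2},$$

*and if $d\le5$ the exponent $T-2$ can be replaced by $T-3$. For every $d\ge2$ and $b\ge K\log N$,*

$$\Gamma_b(N,T)\ge c(\log N)^{-K}\min\{N,(Nb^{T-3})^{1/2}\}.$$

*Proof.* By Proposition 1 it suffices, for the upper bound, to treat finite systems. There are at most $M=(T+1)N2^b$ histories. Give $Y_j$ the pseudometric $\max_\xi|V_\xi(y)-V_\xi(y')|$, taken over the histories of length $T-j$, and let $\mathcal E_j(\gamma)$ be its entropy. Then $\mathcal E_0(\gamma)\le K\gamma^{-2}$. We claim that for $A'\ge1$, $a\ge0$, and with $\gamma$ ranging over $(0,1]$,

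$$(5.6)\qquad \mathcal E_{j-1}(\gamma)\le A'\gamma^{-2}\log^a(2/\gamma)\quad\text{implies}\quad\mathcal E_j(\gamma)\le KA'(\log M)\gamma^{-2}\log^{a+3}(2/\gamma).$$

The proof is Maurey's sampling argument at several scales (compare [5]). The vector $(\pi_\xi)_\xi$ is a 1-Lipschitz function on $Y_{j-1}$ in the maximum norm. Choose $J$ with $\gamma/8<2^{-J}\le\gamma/4$. As before, this vector is within $\gamma/4$ of a sum $\Delta_0+\dots+\Delta_J$, where $\Delta_l$ has maximum norm at most $3\cdot2^{-l}$ and takes at most $\exp(KA'4^lJ^a)$ values.

By Hoeffding's inequality, the integral of $\Delta_l$ against any $y\in Y_j$ is within $\gamma/(4J+4)$ of an average of

$$m_l=\lceil K4^{-l}J^2\gamma^{-2}\log M\rceil$$

of these values. Such averages determine $(V_\xi(y))_\xi$ to within $\gamma/2$. The logarithm of the number of choices is at most $\sum_lm_lKA'4^lJ^a$, which proves (5.6).

Consequently $\mathcal E_j(\gamma)\le K(\log M)^j\gamma^{-2}\log^K(2/\gamma)$ for $j\le T-2$. If $d\le5$, one factor $\log M$ can be saved. Indeed, by (B) and (C), every $\mu\in Y_1$ is then within $\gamma/4$, uniformly over $H$, of an empirical measure on $\lceil K\gamma^{-2}\log^2(2/\gamma)\rceil$ points. Moving the points to a $\gamma/4$-net of $B$ gives $\mathcal E_1(\gamma)\le K\gamma^{-2}\log^3(2/\gamma)$.

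Now draw the histories in (5.2) independently, and apply (C) with $\varepsilon=1/(2N)$. Since $\log M\le Kb\log N$, Proposition 4 yields both upper bounds.

For the lower bound put $n=T-3$, and let $h\ge1$ be an integer with $h^n\le N$. Let $F$ be a field whose order is a power of 2 in $[4nN,8nN)$, and let $I\subset F$ have $h$ elements. Let $\ell$ be the largest power of 2 not exceeding $N/h^n$. We use $\ell h^n>N/2$ units, indexed by $(w,l)\in I^n\times\{1,\dots,\ell\}$. Any remaining units have output zero.

Choose a map $\epsilon:F\to\{-1,1\}^\ell$ whose range contains the rows of a Hadamard matrix and their negatives. The nodes of level 2 are the polynomials $P$ over $F$ in $n$ variables, of degree less than $h$ in each, and $\beta_{w,l}(P)=\epsilon_l(P(w))$. Every sign vector has inner product at most $-\sqrt\ell$ with some signed Hadamard row, by orthogonality (compare [19]). The values of $P$ on $I^n$ are arbitrary. So (iii) holds with

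$$D=h^n\sqrt\ell\ge(Nh^n/2)^{1/2}.$$

At stage 2, unit $(w,l)$ chooses a polynomial $g_1$ in one variable, of degree less than $h$. Its declared sign is $\epsilon_l(g_1(w_1))$. At stage $t+2$, for $t=1,\dots,n$, chance reveals an independent uniform $\theta_t\in F$. The unit chooses $\theta'_t\in F$ and, if $t<n$, a polynomial $g_{t+1}$ of degree less than $h$ with

$$(5.7)\qquad g_{t+1}(w_{t+1})=g_t(\theta'_t).$$

At stage $T-1$, the message of the node is $(\theta_1,\dots,\theta_n,P(\theta))$, and that of the unit is $(\theta'_1,\dots,\theta'_n,g_n(\theta_n'))$.

The unit can declare correctly and make the messages agree, by taking $\theta'_t=\theta_t$ and $g_t=P_t$, where

$$P_t(X)=P(\theta_1,\dots,\theta_{t-1},X,w_{t+1},\dots,w_n).$$

If it declares the wrong sign, then $g_1\ne P_1$. Whenever $g_t\ne P_t$, we have $g_t(\theta_t)\ne P_t(\theta_t)$ except with conditional probability at most $(h-1)/|F|$. Outside this exception, either $\theta_t'\ne\theta_t$, or $g_{t+1}\ne P_{t+1}$ by (5.7), or $t=n$ and the last entries of the messages differ. The messages therefore differ with probability at least $\frac34$.

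Append one stage by Proposition 3. Proposition 2 applies with $\alpha=\frac38$ and $q\le K\log N$. Each unit has at most $2^{K_1h\log N}$ plans, for some $K_1=K_1(d,T)$. Taking $h=\min\{\lfloor N^{1/n}\rfloor,\lfloor b/(K_1\log N)\rfloor\}$ completes the proof.

**6. Duality.** We now translate these estimates into statements about **P** and **D**.

THEOREM 4. *Write $\Gamma=\Gamma(N,T)$.*

(a) *If $r>\Gamma$, every problem satisfies*

$$\varphi(r)-r\le\sup\mathbf D\le\varphi(0)=\inf\mathbf P .$$

*If $0<r<\Gamma$, there is a problem with $\sup\mathbf D=0$ and $\varphi(r)=+\infty$. It has zero cost and linear constraints in which only the right sides are random.*

(b) *If* **P** *is strictly feasible with margin $\kappa N$, then $\inf\mathbf P-\sup\mathbf D\le(1+2/\kappa)\Gamma$.*

(c) *A system as in Proposition 2, with at most $N/2$ units and shortfall $r$, yields a problem with $N$ units, affine cost, one affine constraint and margin $N/8$, for which $\inf\mathbf P-\sup\mathbf D\ge r/2$.*

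*Parts* (a) *and* (b) *also hold with $\Gamma_b$ for units having at most $2^b$ plans.*

*Proof.* (a) Weak duality gives $\sup\mathbf D\le\varphi(0)$. Let $\bar L(z,y)$ be the expression (1.4) with $z\in\bar Z$ in place of $z_x$. The set $\bar Z$ is compact and convex, and its topology coincides with the weak topology of $\mathscr L^2_d$. By dominated convergence, the convex function $\bar L(\cdot,y)$ is continuous on $\bar Z$ in the $\mathscr L^2$ norm, hence weakly lower semicontinuous. The minimax theorem [10] gives

$$\min_{z\in\bar Z}\sup_y\bar L(z,y)=\sup_y\min_{z\in\bar Z}\bar L(z,y)\le\sup\mathbf D .$$

If $\sup\mathbf D<+\infty$, some $\bar z\in\bar Z$ therefore satisfies the constraints at cost at most $\sup\mathbf D$. A point of $Z$ within $r$ of $\bar z$ shows that $\varphi(r)\le\sup\mathbf D+r$.

If $0<r<\Gamma$, take a system and $\bar z\in\bar Z$ with $\operatorname{dist}(\bar z,Z)>r$. Put $f_0=0$ and $f_j(s,z)=v_j\cdot(z-\bar z(s))$, where the $v_j$ form a net of the unit sphere. If the net is fine enough, $\varphi(r)=+\infty$. Since $\bar L(\cdot,y)$ is now continuous and affine, its infima over $Z$ and $\bar Z$ agree. Hence $g(y)\le0=g(0)$.

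(b) The costs of any two policies differ by at most $2N$, so $\inf\mathbf P-g(0)\le2N$. This settles the case $\Gamma\ge\kappa N$. Otherwise let $\Gamma<r\le\kappa N$. Move the feasible point $\bar z$ found in (a) the fraction $r/(\kappa N)$ of the way toward a strictly feasible total. The constraints acquire slack $r$, and the cost rises by at most $2r/\kappa$. A point of $Z$ within $r$ of the result is feasible and costs at most $r$ more. Let $r\downarrow\Gamma$.

(c) Let the given system have $N'$ units. Add a scenario $s_0$ of probability $\frac12$, recognized at stage 2. Allow each unit to become idle at stage 2, with output zero. Add $N-N'$ reserve units, each of which decides at stage 1 between the outputs $0$ and $e$. Define

$$f_0(s,z)=0,\quad f_1(s,z)=N'/2-p(s)\cdot z\quad(s\ne s_0),\qquad f_0(s_0,z)=e\cdot z,\quad f_1(s_0,z)=-N .$$

With all reserves in use, (3.1) gives $f_1\le N/4-3N/8=-N/8$.

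The function equal to $\frac{N'}2p(s)$ for $s\ne s_0$ and to zero at $s_0$ lies in $\operatorname{conv}Z$. It is feasible at zero cost. The data being affine, $\sup\mathbf D\le0$.

On the other hand, idleness cannot increase $p(s)\cdot z(s)$. By (3.2), a feasible policy must use at least $r$ reserves. Since every output has nonnegative inner product with $e$, its expected cost is at least $r/2$.

COROLLARY. *For $N\ge2$, let $G(N,T)$ be the supremum of $\inf\mathbf P-\sup\mathbf D$ over the problems that are strictly feasible with margin $N/8$. The bounds of Theorems 1 and 2 hold with $G$ in place of $\Gamma$. In particular, for fixed $d$ and any sequence of pairs $(N,T)$ with $N\ge2$ and $T\ge4$,*

$$G(N,T)/N\to0\quad\text{if and only if}\quad\log^*N-T\to+\infty .$$

*Proof.* The upper bounds follow from (b). The lower bounds follow from (c), applied to the constructions with $\lfloor N/2\rfloor$ units. Finally, $\log^{(T-3)}N\to\infty$ exactly when $\log^*N-T\to+\infty$.

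For affine data the corollary has a direct meaning in terms of equilibrium prices. The difference between the cost of a feasible policy and $g(y)$ is the profit the units forgo at the prices $y$, plus the value at those prices of unused slack. The duality gap is the infimum of this total over all feasible policies and all summable price systems.

**7. An example.** When the number of stages grows like $\log N$, even very simple units can leave a large gap. Say that a unit has $W$ *states* if its plans are the paths through a layered graph with at most $W$ vertices in each layer, and its output depends only on the last vertex.

Let $N=2^n$ with $n\ge1$, and let $F$ be a field with $Q$ elements. Use the polynomial construction of Theorem 3 with $h=2$ and one unit for each $w\in\{0,1\}^n$. Attach the sign $+1$ to the zero of $F$ and $-1$ to its other elements. Then $D=N$.

A unit need not remember all of $\theta'_1,\dots,\theta'_n$. Put

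$$u_0=\theta_0=0,\qquad u_t=u_{t-1}+\theta_{t-1}\theta_t ,$$

and let the unit compute $u'_t$ in the same way from its own choices. At stage $n+2$, take as messages

$$(u_n,\theta_n,P(\theta))\qquad\text{and}\qquad(u'_n,\theta'_n,g_n(\theta'_n)).$$

Suppose $(u'_{t-1},\theta'_{t-1})\ne(u_{t-1},\theta_{t-1})$. The next pairs can agree only if $\theta_t'=\theta_t$ and $\theta_t$ is a root of a nonzero affine function, which has conditional probability at most $1/Q$. Suppose instead that the pairs agree but $g_t\ne P_t$. Then, except with probability at most $1/Q$, the next pairs or the next polynomials differ (for $t=n$, the final messages differ). After a wrong declaration, the messages thus differ with probability at least $(1-1/Q)^n$.

The unit has to retain only $x_1$, $\delta$, its current polynomial of degree at most one, and $(u'_t,\theta'_t)$. It therefore has $4Q^4$ states. Passing to a problem with $2N$ units by Theorem 4(c) adds one idle state and the two-state reserves. There are two choices of interest.

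First keep $Q$ fixed and stop at $T=n+2$, with $Q^3$ messages. Proposition 2 and Theorem 4(c) give

$$\inf\mathbf P-\sup\mathbf D\ge cQ^{-6/k}N^{1-\varepsilon},\qquad\varepsilon=\log_2\frac Q{Q-1}.$$

So every exponent below one is exceeded by units whose number of states does not depend on $N$.

Next let $Q$ be a power of 2 in $[4n,8n)$, so that $(1-1/Q)^n\ge\frac34$. Append $\log^*(Q^3)$ stages by Proposition 3. The intermediate message sets have at most $KQ^4$ elements, the last has at most $2^{14}$, and one can take $\alpha=\frac38$. The resulting problem is strictly feasible, has $(1+o(1))\log_2N$ stages and a single affine constraint, and each of its units has $O(\log^4N)$ states. Yet, already for $d=2$,

$$\inf\mathbf P-\sup\mathbf D\ge cN .$$
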